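# The Price of Exact Switching-Time Optimization in Optimal Mode Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns bilevel algorithms for switched-mode systems, which compute a Kuhn-Tucker point of the switching-time problem and then insert a mode where the insertion gradient is most negative. That most negative value, $D$, is known to tend to zero. We ask how small $|D|$ can be made, by any method, with $N$ switches and a Kuhn-Tucker residual of at most $\gamma$. For systems with finitely many modes, unconstrained mode sequences, and first derivatives having a given concave modulus of continuity, we determine the worst-case answer up to constant factors, for all $N$ and $\gamma$. With Lipschitz derivatives, it is of the order $\max\{N^{-3}(N^{-3}+\gamma)^{-1/2},N^{-2}\}$. Thus, solving the lower level exactly worsens the best guarantee from $N^{-2}$ to $N^{-3/2}$. With merely continuous derivatives, no rate survives. Given any positive sequence tending to zero, we construct a scalar, two-mode tracking problem on which $|D|$ is at least the $N$th term at every Kuhn-Tucker schedule with $N$ switches. In contrast, a residual of $1/N$ always permits $|D|=o(1/N)$.

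**Key Words.** Switched-mode systems, optimality functions, Kuhn-Tucker points, lower bounds, adiabatic invariants.

## 1. Introduction

A schedule for a switched-mode system consists of a sequence of modes and a vector of switching times. Axelsson, Wardi, Egerstedt, and Verriest (Ref. 1), building on Ref. 2, proposed to optimize these two variables at separate levels. The lower level computes a Kuhn-Tucker point of the timing problem for the current sequence. The upper level computes the most negative derivative $D$ of the cost with respect to the insertion of a mode, and makes that insertion. The quantity $D$ is an optimality function in the sense of Ref. 3, and the main theorem of Ref. 1 states that it tends to zero whenever the data are continuously differentiable. No rate is stated there.

The bilevel approach was extended to constrained systems in Ref. 4. The algorithms of Refs. 5-6 dispense with the timing problem, and Ref. 5 motivates this by the computing time that the lower level consumes. Another line of work approximates relaxed or chattering controls by controls with finitely many switches, either by rounding (Refs. 7-9) or by penalizing the total variation (Ref. 10). Its estimates concern the state and the cost. To our knowledge, none of these works determines how small $|D|$ can be at a Kuhn-Tucker point with a given number of switches.

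This suggests two questions. (i) Can the convergence theorem of Ref. 1 be given a rate, possibly after changing the timing solver or the insertion rule? (ii) Does the accuracy demanded of the lower level affect what the upper level can achieve?

We answer both by studying all schedules at once. Let $\Theta(N,\gamma)$ be the infimum of $|D|$ over the schedules with at most $N$ switches and Kuhn-Tucker residual at most $\gamma$. Suppose that the mode sequence is unconstrained and that the first derivatives of the data have a concave modulus of continuity $\omega$. With $\Omega(y):=y\omega(y)$ and $\mu_N:=\omega(1/N)/N^2$, we prove that the worst-case value of $\Theta(N,\gamma)$ is

$$
\frac{\mu_N}{\min\{1/N,\ \Omega^{-1}(\mu_N+\gamma)\}},
$$

up to factors depending only on the number of modes and on a bound for the data. We also construct fixed problems on which $\Theta(N,0)$ tends to zero arbitrarily slowly. Hence, under the assumptions of Ref. 1, the answer to (i) is negative. The answer to (ii) is that, in the worst case, a more accurate lower level forces a larger value of $|D|$.

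The lower bounds use a single tank with an on-off valve. Where the desired inflow is small, the valve pulses are far apart and the insertion gradient is large. A few more pulses there would reduce it. However, the Kuhn-Tucker conditions tie the spacing of these pulses to the spacing at later times, so that a few more pulses force many more elsewhere. We make this precise by adapting the classical averaging argument for adiabatic invariants (Ref. 11, Section 52). A related effect is the equidistribution of distortion among the cells of an optimal quantizer (Ref. 12). The upper bound minimizes a penalized cost, as in Ref. 10, but our penalty depends on where the switches are located.

Section 2 formulates the problem. Section 3 proves the lower bound, and Section 4 proves the matching upper bound. Section 5 presents two fixed examples, and Section 6 concludes.

## 2. Problem Formulation

Let $\Phi$ be a finite set of modal functions $f:R^n\to R^n$. A schedule $\xi=(\sigma,s)$ consists of a sequence $f_{\sigma(1)},\ldots,f_{\sigma(N+1)}$ in $\Phi$ and a vector $s=(\tau_1,\ldots,\tau_N)^T$ with $0=\tau_0\le\tau_1\le\cdots\le\tau_{N+1}=1$. Every modal sequence is allowed. With $F(x,t):=f_{\sigma(i)}(x)$ for $t\in[\tau_{i-1},\tau_i)$, the state and the cost are given by

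$$
\dot x=F(x,t),\qquad x(0)=x_0,\qquad J=\int_0^1L(x,t)\,dt .
$$

We use the smoothness assumption of Ref. 1, with the dependence on $t$ made explicit. A subscript $x$ denotes a derivative.

**Assumption 2.1.** The functions $f\in\Phi$ are continuously differentiable and grow at most linearly. The functions $L$ and $L_x$ are continuous on $R^n\times[0,1]$.

The costate solves $\dot p=-F_x^Tp-L_x^T$ with $p(1)=0$. We recall two formulas from Refs. 1-2. First,

$$
\frac{dJ}{d\tau_i}=p(\tau_i)^T\big(f_{\sigma(i)}-f_{\sigma(i+1)}\big)(x(\tau_i)),\tag{1}
$$

and this expression is continuous on the closed feasible set. Second, suppose that $g\in\Phi$ replaces the active mode on a short interval around $t\notin\{\tau_0,\ldots,\tau_{N+1}\}$. The one-sided derivative of $J$ with respect to the length of that interval is

$$
D_{g,t}(\xi)=p(t)^T\big(g(x(t))-F(x(t),t)\big).\tag{2}
$$

The optimality function is $D(\xi):=\inf_{g,t}D_{g,t}(\xi)\le0$. Ref. 1 also allows insertions at the points $\tau_i$, which does not change the infimum.

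**Definition 2.1.** A *switch* of $\xi$ is a point of $(0,1)$ where the active mode changes. The *residual* $\rho(\xi)$ is the largest absolute jump of $p(t)^TF(x(t),t)$ at a switch, and is zero if there are no switches. For $\gamma\in[0,\infty]$,

$$
\Theta(N,\gamma):=\inf\{|D(\xi)|:\ \xi\text{ has at most }N\text{ switches and }\rho(\xi)\le\gamma\}.
$$

If all modes have positive durations, then $\rho(\xi)=\max_i|dJ/d\tau_i|$ by Eq. (1). In general, each jump is, up to sign, the sum of the derivatives over a block of coinciding switching times. Such a block can be moved in either direction, so $\rho(\xi)=0$ at every Kuhn-Tucker point (Ref. 1, Corollary 3.1).

Each iteration of the algorithm of Ref. 1 adds at most two switching times. If it starts with $N(0)$ of them, its iterates therefore satisfy

$$
|D(\xi_j)|\ \ge\ \Theta(N(0)+2j,\,0),\tag{3}
$$

regardless of how the Kuhn-Tucker points and the insertions are chosen.

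**Definition 2.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The class $\mathcal P(m,K,\omega)$ consists of the problems satisfying Assumption 2.1 that have at most $m$ modes and the following property. On a convex set containing all state trajectories, $\|f\|$, $\|f_x\|$, and $\|L_x\|$ are at most $K$ for all $f\in\Phi$, and

$$
\|f_x(x)-f_x(x')\|\le K\omega(\|x-x'\|),\qquad
\|L_x(x,t)-L_x(x',t')\|\le K\omega(\|x-x'\|+|t-t'|).
$$

Under Assumption 2.1 all trajectories lie in a closed ball. By uniform continuity, every such problem belongs to one of these classes.

Define $\Omega(y):=y\omega(y)$. Concavity gives $\omega(y)\ge y$ on $[0,1]$ and, for $a\ge1$,

$$
\omega(ay)\le a\omega(y),\qquad a\Omega(y)\le\Omega(ay)\le a^2\Omega(y),\qquad \Omega^{-1}(ay)\le a\Omega^{-1}(y).\tag{4}
$$

Finally, for $N\ge1$ define

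$$
\mu_N:=\Omega(1/N)/N,\qquad \lambda_{N,\gamma}:=\min\{1/N,\ \Omega^{-1}(\mu_N+\gamma)\}.\tag{5}
$$

## 3. Lower-Bound Analysis

In this section, $c$ and $C$ denote positive absolute constants. Given a modulus $\omega$, define

$$
\Lambda(e):=\int_0^{|e|}\omega(y)\,dy,\qquad \psi:=\Lambda',\qquad M(A):=\int_0^A\Omega(y)\,dy .
$$

Since $(y/A)\omega(A)\le\omega(y)\le\omega(A)$ for $0\le y\le A$, and by Eq. (4),

$$
\frac{\Omega(A)}2\le\Lambda(A)\le\Omega(A),\qquad
\frac{A\Omega(A)}3\le M(A)\le\frac{A\Omega(A)}2,\qquad
M(aA)\ge a^2M(A)\quad(a\ge1).\tag{6}
$$

In particular, $A\Lambda(A)/3\le M(A)\le A\Lambda(A)$.

Let $r:[0,1]\to[0,1/2]$ be continuous, and let $R(t):=\int_0^tr$. The corresponding *tank problem* is

$$
\dot x=u\in\{0,1\},\qquad x(0)=0,\qquad J=\int_0^1\Lambda(x(t)-R(t))\,dt.\tag{7}
$$

Its cost function is convex in $x$ and continuously differentiable in $(x,t)$. Since $|\psi(e)-\psi(e')|\le2\omega(|e-e'|)$, the problem belongs to $\mathcal P(2,2,\omega)$. The error $e:=x-R$ and the costate satisfy

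$$
\dot e=u-r,\qquad \dot p=-\psi(e),\qquad e(0)=0,\qquad p(1)=0.\tag{8}
$$

The residual is the largest value of $|p|$ at a switch.

**Lemma 3.1.** Let $\xi$ be any schedule for a tank problem, and let $\gamma=\rho(\xi)$. Then $u=1$ wherever $p>\gamma$, and $u=0$ wherever $p<-\gamma$. Moreover, $|D(\xi)|=\max|p|$.

**Proof.** Let $(a,b)$ be a component of $\{t\in(0,1):p(t)>\gamma\}$. It contains no switch, and $p(b)=\gamma$. Suppose that $u=0$ on it. Then $e$ is nonincreasing there, so $p$ is convex. If $a>0$, then $p(a)=\gamma$. If $a=0$, then $\dot p(a)=0$, so $p$ is nondecreasing. In both cases $p\le\gamma$ on $(a,b)$, a contradiction. The case $p<-\gamma$ is symmetric.

By Eq. (2), it follows that $|D(\xi)|\ge|p(t)|$ wherever $|p(t)|>\gamma$. Also, at a switch $\tau$, the number $-|p(\tau)|$ is a one-sided limit of insertion gradients, so $|D(\xi)|\ge\gamma$. Hence $|D(\xi)|\ge\max|p|$. The reverse inequality is immediate. □

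**Definition 3.1.** Let $r>0$ on $(t_0,t_1]$, and put $v:=R(t)-R(t_0)$, $V:=R(t_1)-R(t_0)$, and $w(v):=1/r(t)$. The interval $[t_0,t_1]$ is a *ramp* if $w$ is twice continuously differentiable on $(0,V]$ and

$$
-\tfrac32\,w\le vw'\le0,\qquad v^2|w''|\le4w.\tag{9}
$$

On a ramp we have $dt=w\,dv$ and $w\ge2$. Furthermore,

$$
\lambda w(\lambda)\le t_1-t_0,\qquad w(\lambda)\le(v/\lambda)^{3/2}w(v)\qquad(0<\lambda\le v\le V).\tag{10}
$$

The next lemma contains the main argument. It shows that small oscillations near the start of a ramp force rapid switching on its second half.

**Lemma 3.2.** There is an absolute constant $c_0>0$ with the following property. Let $[t_0,t_1]$ be a ramp, let $0<\lambda\le V/4$, and put $I_0:=M(\lambda)w(\lambda)$. If

$$
|D(\xi)|\le c_0\,\Omega(\lambda)w(\lambda),\qquad (t_1-t_0)\rho(\xi)\le c_0I_0,\tag{11}
$$

then $\xi$ has at least $V/(4M^{-1}(I_0))-1$ switches in $(t_0,t_1)$.

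**Proof.** Put $\delta:=\exp(-150)$, $c_0:=\delta/200$, and $\gamma:=\rho(\xi)$. We regard all quantities as functions of $v$, and primes denote $d/dv$. Define the energy $E$, the amplitude $A\ge0$, and the action $I$ by

$$
E:=\Lambda(e)+(1-r)(p-\gamma)^++r(-p-\gamma)^+,\qquad \Lambda(A):=E,\qquad I:=M(A)w .
$$

These functions are continuous. We have $|e|\le A$, with equality wherever $|p|\le\gamma$.

It suffices to prove that $I\le I_0$ on $[2\lambda,V]$. Indeed, this gives $|e|\le M^{-1}(I_0)$ on $[V/2,V]$. Between switches, $e'$ equals either $-1$ or $w-1\ge1$. Thus every switch-free subinterval of $[V/2,V]$ has length at most $2M^{-1}(I_0)$, which yields the assertion.

*Step 1: The action is small at some point of $[\lambda,2\lambda]$.* Let $\eta:=25c_0$. By Eq. (10), $w\ge w(\lambda)/3$ on this interval. If $|e|>\eta\lambda$ throughout a subinterval of length $\lambda/4$, then $p$ varies there by at least

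$$
\frac\lambda4\cdot\frac{w(\lambda)}3\cdot\omega(\eta\lambda)\ \ge\ \frac{25}{12}\,c_0\,\Omega(\lambda)w(\lambda).
$$

This contradicts Lemma 3.1 and Eq. (11). Hence $|e|\le\eta\lambda$ at some $v_1\in[\lambda,5\lambda/4]$ and at some $v_2\in[7\lambda/4,2\lambda]$.

There is a point $v_0\in[v_1,v_2]$ at which both $|e|\le\eta\lambda$ and $p\le\gamma$. Otherwise, Lemma 3.1 would give $e'\ge1$ at every point of $[v_1,v_2]$ where $|e|\le\eta\lambda$. Then $e$ would leave this band upward within a distance $2\eta\lambda<\lambda/2$ of $v_1$, and could not return to it at $v_2$.

At $v_0$, convexity of $\Lambda$ and Eq. (6) give

$$
E\le\eta\Lambda(\lambda)+3c_0\Omega(\lambda)\le31c_0\Lambda(\lambda).
$$

Therefore $A\le\lambda$ and $M(A)\le\lambda E\le93c_0M(\lambda)$, so that $I(v_0)<\delta I_0$.

Now suppose that $I>I_0$ somewhere in $[v_0,V]$. Then there is an interval $[a,b]\subset[\lambda,V]$ on which $\delta I_0\le I\le I_0$, with $I(a)=\delta I_0$ and $I(b)=I_0$. By Eqs. (6) and (10), on this interval

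$$
A_*(v)\le A(v)\le\lambda^{1/4}v^{3/4},\qquad\text{where } A_*(v):=M^{-1}\big(\delta I_0/w(v)\big).\tag{12}
$$

Note that $A_*$ is positive and nondecreasing.

At the points of $[a,b]$ where $|p|\le\gamma$, we have $|e|=A>0$ and hence $\dot p\ne0$. Consequently, $[a,b]$ splits into finitely many intervals in the following cyclic order: an *off-arc*, where $p<-\gamma$; an upward *passage* through $[-\gamma,\gamma]$; an *on-arc*, where $p>\gamma$; and a downward passage. The first and last intervals may be incomplete. If $\gamma=0$, the passages are single points.

*Step 2: The arcs.* On an on-arc we have $u=1$, and Eq. (8) gives $\dot E=-\dot r\,(p-\gamma)\le0$. Since $w$ is nonincreasing, so is $I$.

For the off-arcs we introduce a correction term. For $|e|\le A$, define

$$
G(e,A):=\int_0^e\Big(\frac{A(\Lambda(A)-\Lambda(y))}{M(A)}-1\Big)dy .
$$

Since $\int_0^A(\Lambda(A)-\Lambda(y))\,dy=M(A)$, we have $G(\pm A,A)=0$. By Eq. (6), the fraction in the integrand lies in $[0,3]$. Its derivative with respect to $A$ is

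$$
\frac{\Lambda(A)-\Lambda(y)+\Omega(A)}{M(A)}-\frac{A(\Lambda(A)-\Lambda(y))\,\Omega(A)}{M(A)^2},
$$

a difference of two terms in $[0,9/A]$. Hence $|G|\le2A$ and $|G_A|\le9$.

Put $\kappa:=-w'/w$. By Eq. (9), $0\le\kappa\le3/(2v)$ and $|\kappa'|\le7/v^2$. On an off-arc we have $e'=-1$ and $p'=-\psi(e)w$, and therefore

$$
E'=\kappa\,(E-\Lambda(e)),\qquad 0\le A'=\frac{E'}{\omega(A)}\le\kappa A,\qquad (\log I)'=\frac{AE'}{M(A)}-\kappa=\kappa\,G_e .
$$

Define $Z:=\log I+\kappa G(e,A)$ on the off-arcs, and $Z:=\log I$ elsewhere. This function is continuous, because $|e|=A$ when $p=-\gamma$. By Eq. (12), $|Z-\log I|\le3A/v\le3$. On an off-arc the terms containing $G_e$ cancel, and

$$
Z'=\kappa'G+\kappa G_AA'\le35A/v^2\le35\lambda^{1/4}v^{-5/4}.
$$

Integrating over $[\lambda,\infty)$ shows that all the arcs together increase $Z$ by at most $140$.

*Step 3: The passages.* During a passage, $E=\Lambda(e)$ and so $|\dot E|\le|\dot p|$. Thus $\dot Z\le A|\dot E|/M(A)\le3|\dot p|/\Lambda(A)$. Since $p$ is monotone, a passage lying to the right of a point $v$ increases $Z$ by at most

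$$
\frac{6\gamma}{\Lambda(A_*(v))}\ \le\ \frac{6\gamma A_*(v)}{M(A_*(v))}\ =\ \frac{6\gamma}{\delta I_0}\,A_*(v)w(v).\tag{13}
$$

Consider a complete off-arc, ending at $v$. The costate has equal values at its ends, so $e$ changes sign on it and ends at $-A(v)$. Its duration in time is therefore at least $A_*(v)w(v)$. We apply Eq. (13) with this $v$ to the two passages that follow the arc.

At most two passages are not covered in this way. For these we take $v=\lambda$ and use $A_*(\lambda)w(\lambda)\le\lambda w(\lambda)\le t_1-t_0$. Altogether, the passages increase $Z$ by at most

$$
24\gamma(t_1-t_0)/(\delta I_0)\le24c_0/\delta<1 .
$$

Steps 2 and 3 give $150=\log I(b)-\log I(a)\le6+140+1$. This contradiction completes the proof. □

A ramp of shorter duration tolerates a larger residual in Eq. (11). We therefore adapt the number of ramps to $\gamma$.

**Proposition 3.1.** For every modulus $\omega$, every $N\ge1$, and every $\gamma\in[0,\infty]$, there is a tank problem with $\Theta(N,\gamma)\ge c\,\mu_N/\lambda_{N,\gamma}$.

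**Proof.** Put $h:=1/(100N)$. By Eqs. (4) and (6), $c\mu_N\le M(h)\le\mu_N$.

Suppose first that $36\gamma/c_0\le8NM(h)$. Let $\nu\le N$ be the least positive integer with $36\gamma/c_0\le8\nu M(h)$. Put $V:=1/(8\nu)$, and define $\lambda$ by $V\Omega(\lambda)=M(h)$. Then

$$
36\gamma/c_0\le\Omega(\lambda)\le8M(h)+36\gamma/c_0,\qquad \Omega(\lambda)\le8NM(h)\le\Omega(h).
$$

Hence $\lambda\le h\le V/4$ and, by Eq. (4), $\lambda\le C\lambda_{N,\gamma}$.

The function

$$
w(v):=2+(V/\lambda)(1+v/\lambda)^{-3/2}
$$

satisfies Eq. (9). Through $t-t_0=\int_0^vw$, it defines a ramp of duration at most $4V=1/(2\nu)$. Start a copy of this ramp at each of the times $0,1/\nu,\ldots,(\nu-1)/\nu$, and extend $r$ continuously to $[0,1]$ with values in $[0,1/2]$.

We have $V/(3\lambda)\le w(\lambda)\le V/\lambda$, and so $M(h)/9\le I_0\le M(h)$. If $\rho(\xi)\le\gamma$, then the second condition in Eq. (11) holds on every ramp, since $4V\gamma\le c_0V\Omega(\lambda)/9\le c_0I_0$. If the first condition also holds, then $\xi$ has at least

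$$
\nu\Big(\frac V{4h}-1\Big)=\frac{100N}{32}-\nu>N
$$

switches. Consequently,

$$
\Theta(N,\gamma)\ge c_0\Omega(\lambda)w(\lambda)\ge c_0M(h)/(3\lambda)\ge c\,\mu_N/\lambda_{N,\gamma}.
$$

In the remaining case $\gamma\ge c\,\Omega(1/N)$, and hence $\mu_N/\lambda_{N,\gamma}\le C\,\Omega(1/N)$. Take $r\equiv1/2$. A schedule with at most $N$ switches has a switch-free interval of length $1/(2N)$, on which $e$ is affine with slope $\pm1/2$. On one half of this interval $e$ does not change sign, and there $p$ varies by at least $2\Lambda(1/(8N))\ge\Omega(1/N)/64$. Lemma 3.1 now gives the assertion. □

## 4. Upper-Bound Analysis

Fix a problem in $\mathcal P(m,K,\omega)$. In this section, $C$ denotes constants depending only on $m$ and $K$. The argument has three parts. We first estimate the effect of moving time between occurrences of one mode. We then define a penalty whose minimizers have a small residual and few switches. Finally, we show that a large insertion gradient would allow the penalized cost to be reduced.

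We describe a schedule by the durations $d_k:=\tau_k-\tau_{k-1}$ of the entries of its modal sequence.

**Lemma 4.1.** Let $d$ and $d'$ be duration vectors for the same modal sequence, differing only in entries of one mode $g$. Suppose that, under $d$, the entries that change lie in a time interval of length $b$. Put $\delta:=\frac12\sum_k|d_k-d_k'|$ and $\phi(\theta):=J(d+\theta(d'-d))$. Then

$$
|\phi'(\theta_1)-\phi'(\theta_2)|\le C\,b\,\delta\,\omega(\delta)\qquad\text{for all }\theta_1,\theta_2\in[0,1].
$$

**Proof.** The vector $d'-d$ is a sum of transfers between pairs of changing entries, of total amount $\delta$. Consider such a pair $i<j$. A transfer from entry $j$ to entry $i$ raises $\tau_i,\ldots,\tau_{j-1}$ at unit rate. Put $q_k(t):=p(t)^T(f_{\sigma(k)}-g)(x(t))$, so that $q_i=q_j=0$. By Eq. (1), the derivative of $J$ along this transfer is

$$
\sum_{k=i}^{j-1}\big(q_k(\tau_k)-q_{k+1}(\tau_k)\big)=\sum_{k=i+1}^{j-1}\int_{\tau_{k-1}}^{\tau_k}\dot q_k\,dt .\tag{14}
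$$

On the $k$th interval, with $f=f_{\sigma(k)}$,

$$
\dot q_k=p^T(f_xg-g_xf)-L_x(f-g).\tag{15}
$$

To compare different values of $\theta$, we use the standard time scaling (Ref. 13), in which the $k$th interval is mapped affinely onto $[k-1,k]$. The equations for $t$, $x$, and $p$ are then multiplied by the $k$th duration. The costate is bounded by $C$. At equal scaled times, Gronwall's inequality shows that $t$ and $x$ vary with $\theta$ by at most $C\delta$. A second application shows that $p$ varies by at most $C(\delta+\omega(C\delta))\le C\omega(\delta)$. Thus the expression in Eq. (15) varies by at most $C\omega(\delta)$.

Entries of mode $g$ contribute nothing to the right-hand side of Eq. (14). The other entries have durations independent of $\theta$, with sum at most $b$. Hence Eq. (14) varies by at most $Cb\,\omega(\delta)$, and summing over the transfers proves the lemma. □

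The next lemma uses a mass-shifting argument in the spirit of Ref. 14.

**Lemma 4.2.** Given an interval of length $h$, any schedule can be changed within that interval so that it uses each mode on at most one subinterval there, while $J$ increases by at most $Ch\Omega(h)$.

**Proof.** Split the entries at the endpoints of the interval. For each mode, we merge its entries in the interval one at a time. Suppose that the entry accumulated so far has duration $a$, and that the next one has duration $b$. Give them the durations $a+b-y$ and $y$, where $0\le y\le a+b$. By Lemma 4.1, $dJ/dy$ varies by at most $\chi:=Ch\omega(h)$ over this range.

If $dJ/dy<-\chi$ at $y=b$, then moving to $y=a+b$ does not increase $J$. Otherwise, moving to $y=0$ increases $J$ by at most $2\chi b$. Either move eliminates one entry. Each original entry plays the role of $b$ at most once, so the total increase is at most $2\chi h$. □

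We now define the penalty. Fix $h$ such that $1/h$ is a positive integer, and call the intervals $[(i-1)h,ih]$ *cells*. Fix $\beta\in[0,\Omega(h)]$, and define

$$
\mu:=h\Omega(h),\qquad \lambda:=\Omega^{-1}(\max\{\mu,\beta\}),\qquad \ell:=\mu/\Omega(\lambda).
$$

These quantities satisfy

$$
\lambda\le h\le\ell\le1,\qquad \ell\omega(\lambda)=\mu/\lambda,\qquad \beta\ell\le\mu,\qquad \beta\ell=\mu\ \text{ if }\ell<1.\tag{16}
$$

We use labels, each of which specifies a mode. For every mode $g$ and cell $Q$ there is one *resident* label, with mode $g$ and home $Q$. There is also an unlimited supply of *extra* labels of every mode.

**Definition 4.1.** A *labelled schedule* is a division of $[0,1]$ into finitely many closed *pieces* of positive length, each carrying a label, subject to two rules. Adjacent pieces have different labels, and the sequence of labels has no subsequence $a,b,a,b$ with $a\ne b$. If a label is in use and $S$ is the union of its pieces, its *price* is

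$$
\begin{cases}2\beta\,(\operatorname{diam}(S\cup Q)-h),&\text{for a resident label with home }Q,\\ \mu+\beta\operatorname{diam}S,&\text{for an extra label.}\end{cases}
$$

The sum of the prices is denoted by $\Pi$.

The label sequences just defined are the Davenport-Schinzel sequences of order two (Ref. 15). Call the common endpoint of two pieces a *breakpoint*. Every switch is a breakpoint. We shall use three elementary facts.

(a) A breakpoint between labels $a$ and $b$, in this order, is either the last point of $a$ or the first point of $b$. Otherwise $b,a,b,a$ would occur.

(b) Moving breakpoints changes $\Pi$ by at most $4\beta$ times the sum of their displacements.

(c) The two rules are preserved when an interval is overwritten by a label used nowhere else. They are also preserved when pieces of length zero are deleted and equally labelled neighbors are fused, and this does not increase $\Pi$.

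**Lemma 4.3.** The function $J+\Pi$ has a minimizer $\xi^*$ among the labelled schedules. At each of its breakpoints, $|dJ/d\tau_i|\le4\beta$. Each resident label in use satisfies $\operatorname{diam}(S\cup Q)\le3\ell$.

**Proof.** The cost $J$ is bounded, and every extra label costs at least $\mu$. Along a minimizing sequence, the number of labels is therefore bounded, and by (a) so is the number of pieces. After renaming extra labels, pass to a subsequence with a fixed sequence of labels and convergent breakpoints. Its limit yields a minimizer by (c). The derivative bound follows from (b).

The last assertion is trivial if $\ell=1$. Otherwise $\mu=\beta\ell$. Replacing the resident label by an unused extra label cannot reduce $\Pi$. With $\Delta:=\operatorname{diam}(S\cup Q)$, this gives $2\beta(\Delta-h)\le\beta\ell+\beta\Delta$. Hence $\Delta\le\ell+2h\le3\ell$. □

**Lemma 4.4.** Every interval $U\subset[0,1]$ of length at most $3\ell$ contains at most $C\ell/h$ breakpoints of $\xi^*$. In particular, $\xi^*$ has at most $C_1/h$ switches, where $C_1\ge1$ depends only on $m$ and $K$.

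**Proof.** Let $W$ be the union of the cells that meet the closed $\ell$-neighborhood of $U$. There are at most $7\ell/h$ such cells. Apply Lemma 4.2 to each of them, and give the resulting pieces distinct, unused extra labels. Keep the old labels outside $W$. Each new label costs at most $2\mu$. Thus the increase in $J$ and the prices of the new labels total at most $C\mu\ell/h$. No old label becomes more expensive.

Consider an old extra label whose first or last point lies in $U$. If it disappears, at least $\mu$ is saved. Otherwise $W\ne[0,1]$, so $\ell<1$. In that case its diameter decreases by at least $\ell$, which saves at least $\beta\ell=\mu$. By minimality, there are at most $C\ell/h$ such labels.

By Lemma 4.3, at most $C\ell/h$ resident labels have a point in $U$. The first assertion now follows from (a). For the second, cover $[0,1]$ by at most $2/\ell$ intervals of length at most $\ell$. □

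**Lemma 4.5.** The minimizer satisfies $|D(\xi^*)|\le C\mu/\lambda$.

**Proof.** Let $\varepsilon:=-D_{g,t}(\xi^*)>0$. By continuity, it suffices to bound $\varepsilon$ when $t$ is interior both to a piece and to a cell $Q$. Let $a$ be the resident label with mode $g$ and home $Q$.

The label $a$ must be in use. Otherwise we could overwrite a short interval around $t$ by $a$, reducing $J$ without changing $\Pi$. Let $S$ be the union of its pieces, $|S|$ their total length, and $U$ the convex hull of $S\cup Q$. By Lemmas 4.3 and 4.4, $U$ has length at most $3\ell$ and contains at most $C\ell/h$ breakpoints.

Split the piece containing $t$, and insert at $t$ an entry of mode $g$ and duration zero. Put $\delta:=\min\{\lambda,|S|\}$. Now increase the duration of the new entry to $\delta$, while multiplying the durations of the pieces of $S$ by $1-\delta/|S|$. Only the breakpoints in $U$ move, each by at most $\delta$.

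Let $\phi$ be as in Lemma 4.1. By Eq. (1), the two endpoints of the new entry contribute $-\varepsilon\delta$ to $\phi'(0)$. By Lemma 4.3, the old breakpoints contribute at most $4\beta\delta\cdot C\ell/h\le C\delta\mu/\lambda$. Lemma 4.1 and Eq. (16) therefore give

$$
\phi(1)-\phi(0)\le-\varepsilon\delta+C\delta\mu/\lambda+C\ell\delta\omega(\lambda)\le\delta\,(-\varepsilon+C\mu/\lambda).\tag{17}
$$

By (b), the displacement of the old breakpoints increases $\Pi$ by at most $C\delta\mu/\lambda$. It remains to label the new piece.

If $\delta=|S|$, the old pieces of $a$ have vanished, and we give the new piece the label $a$. It lies within a distance $\delta$ of $t\in Q$, so its price is at most $4\beta\delta\le4\delta\mu/\lambda$.

If $\delta=\lambda<|S|$, we give it an unused extra label. Its price is $\mu+\beta\lambda\le2\mu=2\delta\mu/\lambda$.

In both cases, (c) yields a labelled schedule, and $\Pi$ has increased by at most $C\delta\mu/\lambda$. Minimality and Eq. (17) imply that $\varepsilon\le C\mu/\lambda$. □

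We can now state the main result.

**Theorem 4.1.** Let $m\ge2$ and $K\ge2$. There are an absolute constant $c>0$ and a constant $C=C(m,K)$ such that, for every modulus $\omega$, every $N\ge1$, and every $\gamma\in[0,\infty]$,

$$
c\,\frac{\mu_N}{\lambda_{N,\gamma}}\ \le\ \sup_{\mathcal P(m,K,\omega)}\Theta(N,\gamma)\ \le\ C\,\frac{\mu_N}{\lambda_{N,\gamma}} .\tag{18}
$$

The lower bound holds for a tank problem whose reference signal depends on $\omega$, $N$, and $\gamma$.

**Proof.** The lower bound is Proposition 3.1. For the upper bound, suppose first that $N\ge C_1$. Take $1/h:=\lfloor N/C_1\rfloor$ and $\beta:=\min\{\gamma/4,\Omega(1/N)\}$. By Lemmas 4.3 and 4.4, $\xi^*$ has residual at most $\gamma$ and at most $N$ switches. Since $1/N\le h\le2C_1/N$, we have $\mu_N\le\mu\le C\mu_N$. Moreover,

$$
\max\{\mu,\beta\}\ge\tfrac15\min\{\Omega(1/N),\,\mu_N+\gamma\},
$$

so $\lambda\ge\lambda_{N,\gamma}/5$ by Eq. (4). Lemma 4.5 gives the upper bound.

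If $N<C_1$, use a schedule without switches. It has $\rho=0$ and $|D|\le C$, while $\mu_N/\lambda_{N,\gamma}\ge\Omega(1/N)\ge C_1^{-2}$. □

**Remark 4.1.** Let $\omega(y)=y^\alpha$ with $0<\alpha\le1$. The order in Eq. (18) is $N^{-\alpha(2+\alpha)/(1+\alpha)}$ for $\gamma\le N^{-2-\alpha}$, and it is $N^{-1-\alpha}$ for $\gamma\ge N^{-1-\alpha}$. As $\alpha\to0$, the first exponent tends to zero and the second does not.

**Remark 4.2.** For Lipschitz derivatives and small $\varepsilon$, Eq. (18) shows that the worst-case number of switches needed for $|D|\le\varepsilon$ and $\rho\le\gamma$ is of the order

$$
\max\{\varepsilon^{-1/2},\ \varepsilon^{-1/3}(\gamma+\varepsilon^2)^{-1/6}\}.
$$

A lower-level tolerance comparable to $\varepsilon$ costs only a constant factor. Any tolerance of smaller order costs an unbounded factor.

## 5. Illustrative Examples

The problems in Proposition 3.1 depend on $N$. We now exhibit two problems that do not. The first shows that Assumption 2.1 implies no rate at all for Kuhn-Tucker schedules.

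**Theorem 5.1.** Let $a_0,a_1,\ldots$ be positive numbers tending to zero. There is a tank problem, with its cost multiplied by a positive constant, such that $\Theta(N,0)\ge a_N$ for every $N$. In contrast, every problem satisfying Assumption 2.1 has $\Theta(N,1/N)=o(1/N)$.

**Proof.** The second assertion follows from Theorem 4.1, because $\lambda_{N,1/N}=1/N$ and $N\mu_N=\omega(1/N)/N$.

For the first assertion, note that scaling $L$ scales $D$ and preserves the condition $\rho=0$. We may therefore assume that $a_N\le1$, and prove the bound up to a constant factor. Choose integers $0=N_0<N_1<\cdots$ such that $a_N\le4^{-j}$ for $N\ge N_j$. For $j\ge1$ put $\lambda_j:=(16(N_j+2))^{-2}$, and define

$$
\omega(y):=\sum_{j\ge1}2^{-j}\min\{1,y/\lambda_j\},\qquad
w(v):=2+\sum_{j\ge1}\frac{2^{-j-2}}{\lambda_j}\Big(1+\frac v{\lambda_j}\Big)^{-3/2}.
$$

Then $\omega$ is a modulus. The series for $w$ and its first two derivatives converge locally uniformly for $v>0$. Each term satisfies Eq. (9), and hence so does $w$.

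Since $\int_0^\infty(w-2)\,dv=1/2$, there is $V\in[1/4,1/2]$ with $\int_0^Vw=1$. Let $R$ be the inverse of $v\mapsto\int_0^vw$. Its derivative $r=1/w(R)$ is monotone, so it extends continuously to $t=0$. This defines a tank problem for which $[0,1]$ is a ramp.

Apply Lemma 3.2 with $\lambda=\lambda_j$. By Eqs. (6) and (10), $I_0\le M(\lambda_j)/\lambda_j\le M(\lambda_j^{1/2})$. Hence

$$
\frac{V}{4M^{-1}(I_0)}-1\ \ge\ \frac{1}{16\lambda_j^{1/2}}-1\ >\ N_j .
$$

Using only the $j$th terms of the two series, we obtain $\Omega(\lambda_j)w(\lambda_j)\ge4^{-j}/12$. Thus $\Theta(N_j,0)\ge c_04^{-j}/12$. For $N_{j-1}\le N<N_j$, it follows that $\Theta(N,0)\ge c_0a_N/48$. □

**Corollary 5.1.** Let $b_j$ be positive numbers tending to zero. There is a scalar, two-mode problem satisfying Assumption 2.1 on which every run of Algorithm 3.1 of Ref. 1, started from a single mode, is infinite and satisfies $|D(\xi_j)|\ge b_j$ for all $j$.

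**Proof.** Apply Theorem 5.1 with $a_{2j}=a_{2j+1}=b_j$, and use Eq. (3). □

**Remark 5.1.** The same argument covers every algorithm whose $j$th iterate is a Kuhn-Tucker schedule with at most a prescribed number $N(j)$ of switching times. In particular, it covers global solution of the timing problems and any prescribed number of simultaneous insertions.

**Remark 5.2.** Lemma 4.6 of Ref. 1 bounds the variation of a derivative along the descent curve by a constant times the step size. With geometric Armijo steps, this would make $D(\xi_j)$ square summable. Corollary 5.1 shows that such a linear bound needs more than continuous differentiability. The sufficient-descent argument of Ref. 1 requires only a uniform bound that tends to zero with the step size, and the corollary does not contradict its convergence theorem.

The second example shows that the loss also occurs for one linear-quadratic problem with infinitely differentiable data. With $\exp(-2/t)$ taken as $0$ at $t=0$, consider

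$$
\dot x=u\in\{0,1\},\qquad x(0)=0,\qquad J=\frac12\int_0^1\big(x(t)-\exp(-2/t)\big)^2dt .\tag{19}
$$

**Proposition 5.1.** For the problem in Eq. (19), there are absolute constants $c,C>0$ such that, for all $N\ge2$ and $0\le\gamma\le cN^{-3}$,

$$
\frac{c\,N^{-3/2}}{\log N}\le\Theta(N,\gamma)\le CN^{-3/2},\qquad\text{whereas}\qquad \Theta(N,N^{-2})\le CN^{-2}.
$$

**Proof.** This is a tank problem with $\omega(y)=y$ and $r(t)=2t^{-2}\exp(-2/t)\le2\exp(-2)<1/2$. The upper bounds follow from Theorem 4.1.

For the lower bound, we have $V=\exp(-2)$ and $w(v)=2/(vz^2)$, where $z:=\log(1/v)\ge2$. Direct differentiation gives

$$
\frac{vw'}w=-\Big(1-\frac2z\Big),\qquad \frac{v^2w''}w=\Big(1-\frac2z\Big)^2+\Big(1-\frac2z\Big)+\frac2{z^2}.
$$

Hence $[0,1]$ is a ramp.

Put $h:=V/(12N)$, and define $\lambda\in(0,V/4]$ by $\lambda/\log(1/\lambda)=(h^3/2)^{1/2}$. Then $\log(1/\lambda)\le C\log N$ and $I_0=h^3/3=M(h)$. Moreover, $V/(4h)-1=3N-1>N$. For $\gamma\le c_0h^3/3$, Lemma 3.2 therefore gives

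$$
\Theta(N,\gamma)\ge c_0\Omega(\lambda)w(\lambda)=\frac{2c_0(h^3/2)^{1/2}}{\log(1/\lambda)}\ge\frac{c\,N^{-3/2}}{\log N}.\qquad\square
$$

## 6. Conclusions

This paper has determined, up to constant factors, the worst-case relation between the number of switches of a schedule, its Kuhn-Tucker residual, and its optimality function. The relation holds for any fixed number of modes and any concave modulus of continuity of the derivatives, provided that the mode sequence is unconstrained. It shows that the convergence theorem of Ref. 1 cannot be given a rate under its own assumptions. The obstruction is the requirement that the iterates be exact Kuhn-Tucker points, and no choice of timing solver or insertion rule removes it.

Two limits of the results should be noted. They concern the optimality function, which is the stopping criterion of the algorithm, and they do not say that timing optimization harms the cost. Also, the upper bound is an existence result, obtained by minimizing a penalized cost. The computational effort needed to find schedules that attain it is not determined here.
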